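# Meta-Policy Populations That Match Retraining on Every Test Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally adaptive meta-reinforcement learning trains a population of meta-policies and selects one at test time. We ask how large the population must be if, for every test distribution, some member is to be within a factor $C$ of a meta-policy trained on that distribution. We use the sparse-reward regret model of Ajay et al., extended to arbitrary dynamics, and let the test distribution be an unknown mixture of $n$ known task distributions. The worst-case size is $e^{(1+o(1))L}$, where $L=\frac{n-1}{2}\log\frac{C}{C-1}$, whenever $L/\log n\to\infty$. One randomized training rule achieves this bound in every environment, and it is exactly minimax for every positive integer moment of its efficiency. In goal reaching, we also locate the level of shift at which the required size passes from one to exponential.

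## 1 Introduction

A meta-trained agent learns where to look for reward, and it looks in the wrong places when the task distribution moves. Retraining would repair this, but it is expensive. Ajay, Gupta, Ghosh, Levine and Agrawal [1] propose to prepare a population of meta-policies in advance and let a bandit algorithm choose among them. In their method, DiAMetR, each member is robust to a ball of a different radius around the training distribution.

One of their experiments shows that the radius does not settle the design [1, Appendix I]. A robot trained on goals in a disc is tested either on larger discs or on thin rings. A population with overlapping supports wins on the discs, and one with nearly disjoint supports wins on the rings. The authors conclude that the right choice depends on the kind of shift. How large is a population that is right for every kind, and how should it be trained?

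Our idea is to index a meta-policy by the share of its regret that comes from each group of tasks. These shares can be prescribed by maximizing a weighted sum of log success rates. If the weights are the squared coordinates of a random unit vector, then in goal reaching the regret ratio has the same law for every test distribution. A correlation inequality shows that no other environment has a worse exponent.

Our main contribution is that, for $n$ groups of tasks and regret ratio $C$, the optimal population size is

$$\Big(\frac{C}{C-1}\Big)^{(n-1)/2}$$

up to lower-order factors (Theorem 4.2). The bound does not depend on the dynamics, the horizon, or the number of tasks in a group. We also solve the minimax problem for a single random member exactly (Theorem 4.1), and show that vanishingly small shifts can require the full exponent (Theorem 5.1).

## 2 Related Work

The goal-reaching model and its optimal square-root exploration rule appear in [1, 6, 11]. Proposition 4.1 of [1] compares two robust meta-policies trained at different radii. We compare a whole population with an oracle that knows the test distribution. Megow, Stein and Verschae [12] study an analogous question for binary search, counting the bits about a distribution that are needed for a given approximation ratio.

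Small sets of solutions that serve many objectives are studied as approximate Pareto sets [13] and as portfolios, including in RL [10]. For all nonnegative combinations of $n$ objectives, Gupta, Moondra and Singh [7] obtain ratio $1+\delta$ with $n\,(12\log(4nu/\delta)/\delta)^{n-1}$ solutions. Here $u$ bounds the ratio between objectives, which is unbounded in our model.

The closest result is the ratio covering theorem of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [3]. It says that a compact convex subset of $\mathbb R_+^n$ contains $2^{O(n)}$ points that dominate it coordinatewise up to a constant factor. Applied to success rates, it already gives a population of size $2^{O(n)}$ with constant regret ratio. We determine the exponent for every ratio. Coordinatewise domination cannot attain it: the probability vectors dominated by $C\pi$ fill at most a fraction $(C-1)^{n-1}$ of the simplex, so as $C\to1$ a ratio cover needs about the square of our size.

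In goal reaching, our problem is to cover the simplex by $\chi^2$-balls. Tang [15] studied covers by Kullback–Leibler (KL) balls, including a random construction with a $\chi^2$ argument and a modified Jeffreys prior. The KL bounds were improved in [3]. We also sample from the Jeffreys prior, and we show that it is exactly optimal for our criterion.

Our proofs use several classical ideas: the logarithmic objective of Eisenberg–Gale and proportional fairness [4, 9], the stability of the Lévy law [5, 14], and random coding with a change of measure. Our lower bound is a moment argument in the style of Welch [16].

## 3 Preliminaries

**Sparse-reward meta-RL.** There are finitely many tasks. Each is a finite-horizon MDP with a success event, and the tasks share finite state and action spaces. Dynamics may be stochastic and may depend on the task.

An *explorer* $\pi$ is a randomized policy for one episode, viewed as a mixture of deterministic history-dependent policies. Its success probability $d_\pi(\mathcal T)$ on task $\mathcal T$ is linear in $\pi$. We assume that each task has an explorer with positive success probability. As in [1, Section 4.3], a meta-policy repeats its explorer independently until the first success, and is charged the expected number of episodes:

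$$\operatorname{Regret}(\pi,\mathcal T)=1/d_\pi(\mathcal T).$$

All meta-policies below, including the oracle's, have this form.

**Distribution shift.** A *task family* consists of such tasks together with $n\ge2$ task distributions $p_1,\dots,p_n$. The test distribution is $\sum_i q_ip_i$ for an unknown $q$ in the probability simplex $\Delta_n\subset\mathbb R^n$. Point masses $p_i$ give the in-support reweightings of [1]. Taking the $p_i$ to be a central disc and its surrounding rings gives both the rings and the discs of the introduction. Define

$$\sigma_i(\pi)=\frac1{\mathbb E_{\mathcal T\sim p_i}[1/d_\pi(\mathcal T)]},\qquad \operatorname{Regret}(\pi,q)=\sum_i\frac{q_i}{\sigma_i(\pi)},$$

with $0/0=0$. The *success rate* $\sigma_i$ is a weighted harmonic mean of nonnegative linear functions, so it is continuous and concave.

The *goal-reaching family* of [1] has $n$ goals. Each $p_i$ is a single goal, explorers correspond to the distributions $\pi\in\Delta_n$ of the final state, and $\sigma_i(\pi)=\pi_i$.

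**Competitive populations.** The oracle's regret and the regret ratio are

$$V(q)=\min_\pi\operatorname{Regret}(\pi,q),\qquad \rho(\pi,q)=\operatorname{Regret}(\pi,q)/V(q)\ge1.$$

We call $1/\rho$ the *efficiency*. A population $\Pi$ is *$C$-competitive* if $\min_{\pi\in\Pi}\rho(\pi,q)\le C$ for all $q\in\Delta_n$. Logarithms are natural, and $(a)_N=a(a+1)\cdots(a+N-1)$. Constants in $O(\cdot)$ are absolute unless subscripted.

## 4 Populations for Arbitrary Test Distributions

### 4.1 Known Test Distribution

In goal reaching, Cauchy–Schwarz gives $V(q)=(\sum_i\sqrt{q_i})^2$, attained by the explorer $s\propto\sqrt q$. Therefore

$$\rho(\pi,q)=\sum_i\frac{s_i^2}{\pi_i}=1+\chi^2(s\,\|\,\pi).\tag{1}$$

The number $s_i$ is also the share of the oracle's regret that comes from goal $i$. This second description makes sense in every task family.

### 4.2 Unknown Test Distribution

For $w\in\Delta_n$ with positive entries, let

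$$\pi_w\in\arg\max_\pi\ \sum_i w_i\log\sigma_i(\pi).\tag{2}$$

This is a concave program, and in goal reaching its solution is $\pi_w=w$. In general, $\pi_w$ minimizes regret for the mixture $q_i\propto w_i\sigma_i(\pi_w)$, by Lemma A.1(a) and Jensen's inequality. Under that mixture, component $i$ accounts for the share $w_i$ of the regret.

> **Algorithm 1: Training with random regret shares**
>
> Repeat independently $M$ times:
> 1. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^n$.
> 2. Set $w_i=\theta_i^2$, so that $w$ has the Jeffreys law $J=\operatorname{Dirichlet}(\frac12,\dots,\frac12)$.
> 3. Solve (2) and add $\pi_w$ to the population.

### 4.3 Analysis

We first consider one random member. Put

$$m_N=\mathbb E\,\theta_1^{2N}=\frac{(1/2)_N}{(n/2)_N}.$$

**Theorem 4.1.** *Let $N\ge1$ be an integer.*

*(a) In goal reaching, for every $q$, the efficiency $1/\rho(\pi_w,q)$ with $w\sim J$ has the law of $\theta_1^2$.*

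*(b) In every task family and for every $q$, we have $\mathbb E_{w\sim J}\,\rho(\pi_w,q)^{-N}\ge m_N$.*

*(c) In goal reaching, there is a law $\mu_N$ on test distributions such that $\mathbb E_{q\sim\mu_N}\,\rho(\pi,q)^{-N}=m_N$ for every explorer $\pi$.*

Parts (b) and (c) give the exact value

$$\min_{\text{task families}}\ \max_{\text{laws of }\pi}\ \inf_q\ \mathbb E\,\rho(\pi,q)^{-N}=m_N.$$

Algorithm 1 guarantees this value for all $N$ at once. Part (a) says that, in goal reaching, a random member is $C$-competitive for $q$ exactly as often as $\theta$ falls in the pair of spherical caps $\{\theta_1^2\ge1/C\}$. The exponent of these caps is

$$L=L_n(C)=\frac{n-1}{2}\log\frac{C}{C-1}.$$

**Theorem 4.2.** *Let $n\ge2$ and $C>1$.*

*(a) In every task family, Algorithm 1 returns a $C$-competitive population with probability at least $1/2$, for a size $M=M(n,C)$ satisfying*

$$\log M\le L+O\Big(\sqrt{\tfrac{n\log n}{C}}+\log(n+L)\Big).$$

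*(b) In goal reaching, the same holds with $M=O\big(n^{3/2}(L+\log n)\big)\,e^{L}$.*

*(c) In goal reaching, every $C$-competitive population has at least $e^L/(3\sqrt n)$ members.*

Since $L\ge(n-1)/(2C)$, the error term in (a) is $o(L)$ whenever $L/\log n\to\infty$. For example, the worst-case size for coming within a factor two of retraining is $2^{n/2+o(n)}$.

For fixed $n$ and $C=1+\delta$ with $\delta\to0$, the size is $O_n(\delta^{-(n-1)/2}\log(1/\delta))$. The ring and disc test distributions of [1, Appendix I] are mixtures of $n=5$ components. In our regret model, $O(\delta^{-2}\log(1/\delta))$ members serve all such mixtures, however finely the environment is discretized.

By (1), parts (b) and (c) also determine the number of $\chi^2$-balls of radius $\delta$ needed to cover $\Delta_n$. It is $(1+1/\delta)^{(n-1)/2}$, up to a factor $n^{O(1)}\log(2+1/\delta)$.

## 5 Small Distribution Shifts

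One might expect small populations to suffice when the test distribution is close to the training distribution. Consider goal reaching with any training distribution $p$, and the uncertainty set

$$\mathcal U=\{q: D(p\,\|\,q)\le\epsilon\},\qquad 0<\epsilon\le1.$$

Here $D$ is total variation or KL divergence, the two choices used in [1]. The answer is governed by $\tau=\epsilon n/V(p)$.

**Theorem 5.1.**

*(a) If $\tau<1/2$, a single explorer has regret ratio at most $\big(\frac{1+\sqrt{2\tau}}{1-\sqrt{2\tau}}\big)^2$ throughout $\mathcal U$.*

*(b) Fix $C>1$. Along any sequence of instances with $\tau\to\infty$, the smallest population that is $C$-competitive on $\mathcal U$ has size $e^{(1+o(1))L}$.*

If $p$ is uniform on a set $\mathcal S_0$ of goals, the transition occurs at $\epsilon\asymp|\mathcal S_0|/n$. Well above this level, knowing the radius does not reduce the exponent.

Adding more radii to DiAMetR does not help in this example. Under total variation, the robust explorer for every radius gives probability at most $1/n$ to a goal $g\notin\mathcal S_0$ [1, Lemma K.2]. On $q=(1-\epsilon)p+\epsilon\delta_g$, each has regret at least $\epsilon n$, while $V(q)\le(\sqrt{|\mathcal S_0|}+1)^2$. The entire radius-indexed family therefore has ratio at least $\tau/4$.

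## 6 Discussion

We determined the exponent of the population size needed to replace retraining in sparse-reward meta-RL. It depends on the number of task groups whose proportions can change, and one training rule attains it in all environments.

The results assume exact optimization of (2) and explorers that do not change after unsuccessful episodes. They concern the best member of the population and do not count the cost of identifying it. Two questions remain open. One is whether the square-root term in Theorem 4.2(a) can be removed, as it can in goal reaching. The other is the exponent for meta-policies that learn from failed episodes.

## Appendix A. Proof of Theorem 4.1

**Summary of proof.** We first establish a monotonicity property of (2). We then tilt the random weights toward the oracle's regret shares and compare a general family with goal reaching under the tilted law. Finally, we construct $\mu_N$.

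For $W\in(0,\infty)^n$, write

$$R=\sum_iW_i,\qquad w=W/R,\qquad y_i(W)=\frac{w_i}{\sigma_i(\pi_w)}.$$

**Lemma A.1.** *The functions $y_i$ are well defined, positive, continuous and bounded. Moreover:*

*(a) $\sum_i y_i(W)\sigma_i(\pi)\le1$ for every explorer $\pi$.*

*(b) $y_i$ is nondecreasing in $W_i$ when the other coordinates are fixed.*

*Proof.* The uniform mixture $\pi^\circ$ of deterministic explorers has positive success rates. Hence so does every maximizer of (2). All maximizers have the same rate vector, since otherwise their average would be strictly better. Uniqueness and compactness make this vector continuous in $w$.

Compare $\pi_w$ with $(1-\lambda)\pi_w+\lambda\pi$. Concavity of the rates and optimality of $\pi_w$ give

$$\sum_iw_i\log\Big(1-\lambda+\lambda\frac{\sigma_i(\pi)}{\sigma_i(\pi_w)}\Big)\le0.$$

Differentiating at $\lambda=0$ proves (a). Taking $\pi=\pi^\circ$ in (a) shows boundedness.

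For any $W,W'$, Jensen's inequality and (a) give

$$\sum_iW_i\log\frac{y_i(W')}{y_i(W)}\le R\log\sum_iy_i(W')\sigma_i(\pi_w)\le0.$$

Adding the same inequality with $W$ and $W'$ exchanged yields

$$\sum_i(W_i-W_i')\big(\log y_i(W)-\log y_i(W')\big)\ge0.$$

When $W$ and $W'$ differ in one coordinate, this is (b). ∎

Fix $q$ and an optimal explorer $\pi^*$ for it. Define

$$s_i=\frac{q_i}{\sigma_i(\pi^*)V(q)},\qquad v_i(W)=\sigma_i(\pi^*)\,y_i(W).$$

Then $s\in\Delta_n$. By Lemma A.1, we have $v_i\ge0$ and $\sum_iv_i\le1$, and $v_i$ is nondecreasing in $W_i$. We will compare

$$c:=\rho(\pi_w,q)=\sum_i\frac{s_iv_i}{w_i}\qquad\text{and}\qquad c_0:=\sum_i\frac{s_i^2}{w_i}.$$

Both are functions of $w$, and both are at least $1$. In goal reaching they coincide.

Let $P$ be the law under which the $W_i$ are independent $\operatorname{Gamma}(1/2)$ variables. All gamma laws here have unit scale. Under $P$, the vector $w$ has law $J$ and is independent of $R$. We use the classical integral

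$$\int_0^\infty\frac{e^{-\alpha x-\beta/x}}{\Gamma(1/2)\sqrt x}\,dx=\frac{e^{-2\sqrt{\alpha\beta}}}{\sqrt\alpha}\qquad(\alpha>0,\ \beta\ge0),\tag{3}$$

and the identity, valid for any positive random variable $Y$,

$$\mathbb E\,Y^{-N}=\frac2{\Gamma(N)}\int_0^\infty t^{2N-1}\,\mathbb E\,e^{-t^2Y}\,dt.\tag{4}$$

**Lemma A.2.** *Under $P$, the law of $(R,c_0)$ does not depend on $s$, and $1/c_0$ has the law of $\theta_1^2$.*

*Proof.* Since $c_0/R=\sum_is_i^2/W_i$, formula (3) gives

$$\mathbb E_P\,e^{-t^2c_0/R}=\prod_ie^{-2ts_i}=e^{-2t}.\tag{5}$$

This is the stability of the Lévy law. By (4) and independence, $\mathbb E_PR^N\cdot\mathbb E_Pc_0^{-N}$ does not depend on $s$. The variable $1/c_0$ is bounded, so its moments determine its law. At $s=(1,0,\dots,0)$ it equals $w_1$. Independence from $R$ gives the joint statement. ∎

This proves part (a) of the theorem.

For $a\ge0$, let $\nu_a$ be the law on $(0,\infty)$ with density $e^{-(x-a)^2/x}/(\Gamma(1/2)\sqrt x)$. For $X\sim\nu_a$, formula (3) and its derivatives give

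$$\mathbb EX=a+\tfrac12,\qquad \mathbb E[1/X]=1/a\quad(a>0),\qquad \frac{(X-a)^2}{X}\sim\operatorname{Gamma}(1/2).\tag{6}$$

For the last assertion, (3) shows that the Laplace transform is $(1+\lambda)^{-1/2}$.

For $t>0$, let $Q_t$ be the law under which the $W_i\sim\nu_{ts_i}$ are independent. Then

$$\frac{dQ_t}{dP}=\exp\big(2t-t^2c_0/R\big).\tag{7}$$

**Lemma A.3.** *For every $t>0$,*

$$\mathbb E_{Q_t}[c/R]\le\frac1t=\mathbb E_{Q_t}[c_0/R],\qquad \mathbb E_{Q_t}c\le1+\frac n{2t}.$$

*Proof.* The equality follows from (6). Put $\psi_i=ts_i/W_i-1$. We claim that

$$\mathbb E_{Q_t}[v_i\psi_i]\le0,\qquad\mathbb E_{Q_t}[v_iR\psi_i]\le0.$$

This is clear if $s_i=0$. Otherwise, condition on the other coordinates and write $a=ts_i$ and $r=R-W_i$. The functions

$$\psi_i=a/W_i-1,\qquad R\psi_i=a-W_i+r(a/W_i-1)$$

decrease in $W_i$. By (6), their conditional means are $0$ and $-1/2$. The function $v_i$ is bounded and nondecreasing in $W_i$, so its conditional covariance with each is nonpositive, by Chebyshev's association inequality. Since $v_i\ge0$, the claim follows.

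Now

$$\sum_iv_i\psi_i=tc/R-\sum_iv_i\ge tc/R-1.$$

Summing the two claims over $i$ gives $t\,\mathbb E_{Q_t}[c/R]\le1$ and $t\,\mathbb E_{Q_t}c\le\mathbb E_{Q_t}R=t+n/2$. ∎

*Proof of part (b).* By (7), Jensen's inequality, Lemma A.3 and (5),

$$\mathbb E_P\,e^{-t^2c/R}=e^{-2t}\,\mathbb E_{Q_t}e^{-t^2(c-c_0)/R}\ge e^{-2t}=\mathbb E_P\,e^{-t^2c_0/R}.$$

Integrate using (4), and cancel $\mathbb E_PR^N$ by independence. This gives $\mathbb E_Pc^{-N}\ge\mathbb E_Pc_0^{-N}=m_N$. ∎

*Proof of part (c).* Draw $u\sim J$, and then counts $K\sim\operatorname{Multinomial}(N,u)$. For nonnegative integers $\kappa_i$ summing to $N$,

$$\Pr(K=\kappa)=\frac{N!}{(n/2)_N}\prod_i\frac{(1/2)_{\kappa_i}}{\kappa_i!}.\tag{8}$$

Given $K$, draw independent $S_i\sim\operatorname{Gamma}(2K_i)$, with $S_i=0$ when $K_i=0$. Put $S=\sum_iS_i$ and $s_i=S_i/S$. Let $\mu_N$ be the law of the distribution $q_i\propto s_i^2$. Given $K$, the sum $S\sim\operatorname{Gamma}(2N)$ is independent of $s$.

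For $X\sim\operatorname{Gamma}(2j)$ with $j\ge1$, and $b\ge0$, direct integration gives

$$\mathbb E\,e^{X-X^2/b}=\frac{\Gamma(j)\,b^j}{2\Gamma(2j)}=\frac{b^j}{4^j(1/2)_j},\tag{9}$$

where both sides are zero if $b=0$.

Fix $\pi$ and write $\rho=\rho(\pi,q)$. By (1),

$$e^{S-S^2\rho}=\prod_{i:K_i>0}e^{S_i-S_i^2/\pi_i}.$$

Take expectations given $K$. Apply (9) on the left after also conditioning on $s$, and apply it to each factor on the right. The powers of $4$ cancel, leaving

$$\mathbb E[\rho^{-N}\mid K]=(1/2)_N\prod_i\frac{\pi_i^{K_i}}{(1/2)_{K_i}}.$$

Averaging with (8) gives

$$\mathbb E\,\rho^{-N}=m_N\sum_{\kappa}N!\prod_i\frac{\pi_i^{\kappa_i}}{\kappa_i!}=m_N\Big(\sum_i\pi_i\Big)^N=m_N.\qquad∎$$

## Appendix B. Proof of Theorem 4.2

**Summary of proof.** We bound from below the probability that one member serves a fixed $q$. The ε-net theorem then handles all $q$ at once. The lower bound comes from $\mu_N$ with a suitable $N$.

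Keep the notation $c,c_0,P,Q_t$ of Appendix A, and put $k=(n-1)/2$.

**Lemma B.1.** *For every $C>1$, we have $P(c_0\le C)\ge e^{-L_n(C)}/\sqrt{2n}$.*

*Proof.* By Lemma A.2, $1/c_0\sim\operatorname{Beta}(1/2,k)$. Hence

$$P(c_0\le C)=\int_{1/C}^1\frac{x^{-1/2}(1-x)^{k-1}}{B(1/2,k)}\,dx\ge\frac{(1-1/C)^k}{kB(1/2,k)}.$$

Log-convexity gives $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. Therefore

$$kB(1/2,k)=\frac{\Gamma(1/2)\,\Gamma(k+1)}{\Gamma(k+1/2)}\le\Gamma(1/2)\sqrt{n/2}\le\sqrt{2n}.\qquad∎$$

**Lemma B.2.** *In every task family and for every $q$,*

$$-\log P(c\le C)\le L+O\big(\sqrt{n\log n/C}+\log n\big).$$

*Proof.* Set

$$\delta=C-1,\qquad\Lambda=\log(2n),\qquad t=\frac{n^2}{2(n-1)\delta},\qquad Q=Q_t.$$

Lemma A.3 gives $\mathbb E_Q(c-1)\le(1-1/n)\delta$. Since $c\ge1$, Markov's inequality gives

$$Q(c\le C)\ge1/n.\tag{10}$$

By (7) and Lemma A.2, the law of $c_0$ under $Q$ does not depend on $s$. Computing it at $s=(1,0,\dots,0)$ shows that $c_0-1$ has the law of $G/X$, where $G\sim\operatorname{Gamma}(k)$ and $X\sim\nu_t$ are independent.

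If $\sqrt X\ge\sqrt t+\sqrt\Lambda$, then $(X-t)/\sqrt X\ge\sqrt\Lambda$. By (6) and the Gaussian tail bound, this has probability at most $e^{-\Lambda}=1/(2n)$. Define $g>0$ by $\Pr(G\le g)=1/(2n)$, and put

$$\delta'=\frac{g}{(\sqrt t+\sqrt\Lambda)^2}.$$

A union bound gives

$$Q(c_0\le1+\delta')\le1/n.\tag{11}$$

We transfer this comparison to $P$ by the Neyman–Pearson argument. The law of $w$ under $Q$ has density $\ell(c_0)$ with respect to $J$, where $\ell(x)=\mathbb E_Pe^{2t-t^2x/R}$ is positive and decreasing. Let $A=\{c\le C\}$ and $A'=\{c_0\le1+\delta'\}$. Pointwise,

$$(1_A-1_{A'})\big(\ell(c_0)-\ell(1+\delta')\big)\le0.$$

Integrating and using (10) and (11), we obtain

$$0\le Q(A)-Q(A')\le\ell(1+\delta')\big(P(A)-P(A')\big).$$

By Lemma B.1,

$$P(c\le C)\ge e^{-L_n(1+\delta')}/\sqrt{2n}.\tag{12}$$

It remains to compare $\delta'$ with $\delta$. For $\lambda\ge0$, we have $\mathbb Ee^{-\lambda(G-k)}\le e^{k\lambda^2/2}$, so the Chernoff bound gives $g\ge k-\sqrt{2k\Lambda}$. Thus $k/g\le1+O(\sqrt{\Lambda/n})$ for large $n$. The finitely many remaining $n$ are absorbed in the constant, because $g$ is positive and depends only on $n$. Since $t=(k/\delta)(1+O(1/n))$,

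$$\frac k{\delta'}=\frac kg\big(t+2\sqrt{t\Lambda}+\Lambda\big)\le\frac k\delta+O\Big(\frac{\sqrt{n\Lambda}}\delta+\sqrt{\frac{n\Lambda}\delta}+\Lambda\Big).$$

Finally, $L_n(1+\delta)=k\log(1+1/\delta)$ is concave in $1/\delta$. Hence

$$L_n(1+\delta')\le L+\frac\delta{1+\delta}\Big(\frac k{\delta'}-\frac k\delta\Big)\le L+O\big(\sqrt{n\Lambda/C}+\Lambda\big).$$

Substituting in (12) proves the lemma. ∎

*Proof of parts (a) and (b).* We use the ε-net theorem for halfspaces [2, 8]. It states that there is an absolute constant $A_0$ with the following property. For any Borel probability measure on $\mathbb R^n$ and any $\alpha\in(0,1]$, an independent sample of size at least $A_0\frac n\alpha\log\frac2\alpha$ meets every closed halfspace of measure at least $\alpha$, with probability at least $1/2$.

Apply this to the law of the vector $x=(1/\sigma_i(\pi_w))_{i\le n}$, with $w\sim J$. The condition $\rho(\pi_w,q)\le C$ says that $x$ lies in the halfspace $\{\langle q,x\rangle\le CV(q)\}$. Lemma B.2 supplies a value of $\alpha$ valid for all $q$, and this gives (a). In goal reaching $c=c_0$, so Lemma B.1 allows $\alpha=e^{-L}/\sqrt{2n}$, which gives (b). ∎

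*Proof of part (c).* If $\Pi$ is $C$-competitive, then $\sum_{\pi\in\Pi}\rho(\pi,q)^{-N}\ge C^{-N}$ for every $q$. Averaging over $\mu_N$ gives

$$|\Pi|\ge C^{-N}/m_N.$$

This also holds trivially for $N=0$. Moreover,

$$\frac1{m_N}=\prod_{j=1}^N\Big(1+\frac k{j-1/2}\Big)\ge\frac{(k+1)_N}{N!}.$$

Put $z=1/C$. The numbers

$$b_N=\frac{(k+1)_N}{N!}z^N(1-z)^{k+1}$$

form a negative binomial distribution, with variance $(k+1)z/(1-z)^2$ and mode $N_*=\lfloor k/(C-1)\rfloor$. Adding an independent uniform variable on $[0,1]$ produces a density bounded by $b_{N_*}$. Any such density has variance at least $1/(12b_{N_*}^2)$. Hence

$$b_{N_*}\ge\frac{1-z}{\sqrt{(1-z)^2+12(k+1)z}}\ge\frac{1-z}{\sqrt{6(n+1)}}\ge\frac{1-z}{3\sqrt n}.$$

It follows that

$$\frac{C^{-N_*}}{m_{N_*}}\ge\frac{b_{N_*}}{(1-z)^{k+1}}\ge\frac{e^L}{3\sqrt n},\tag{13}$$

which proves (c). ∎

## Appendix C. Proof of Theorem 5.1

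**Summary of proof.** Below the transition, we smooth the square-root explorer. Above it, we embed $\mu_N$ in $\mathcal U$ as a small contamination that dominates the regret.

*Proof of part (a).* For $q\in\mathcal U$, put $h=\sqrt q-\sqrt p$. The quantity $\|h\|_2^2$ is at most twice the total variation distance and at most the KL divergence. In either case, $\|h\|_2^2\le2\epsilon$.

Let $\lambda=\sqrt{2\epsilon/n}$ and $\pi_i\propto\sqrt{p_i}+\lambda$. Cauchy–Schwarz gives $q_i\le(\sqrt{p_i}+\lambda)(\sqrt{p_i}+h_i^2/\lambda)$. Therefore

$$\operatorname{Regret}(\pi,q)\le\sum_i(\sqrt{p_i}+\lambda)\cdot\sum_i\Big(\sqrt{p_i}+\frac{h_i^2}\lambda\Big)\le\big(\sqrt{V(p)}+\sqrt{2\epsilon n}\big)^2.$$

On the other hand,

$$\sqrt{V(q)}\ge\sqrt{V(p)}-\|h\|_1\ge\sqrt{V(p)}-\sqrt{2\epsilon n}.$$

Dividing proves (a). ∎

*Proof of part (b).* Since $\tau\le n$, we have $n\to\infty$, and $L=\Theta_C(n)$. The upper bound follows from Theorem 4.2(b).

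For the lower bound, take $N=N_*=\Theta_C(n)$ and $r\sim\mu_N$. In the construction of $\mu_N$, we have $r_i\propto s_i^2$, so $1/V(r)=\sum_is_i^2$. The Dirichlet and multinomial moment formulas give

$$\mathbb E[s_i^2\mid K]=\frac{2K_i(2K_i+1)}{2N(2N+1)},\qquad\mathbb E\sum_iK_i(K_i-1)=\frac{3N(N-1)}{n+2}.$$

Thus $\mathbb E[1/V(r)]\le3/n+3/(2N)$. By Markov's inequality, $1/V(r)=O_C(1/n)$ on an event of probability at least $1/2$.

Put $\gamma=\epsilon/2$ and $q=(1-\gamma)p+\gamma r$. Its total variation distance from $p$ is at most $\gamma$, and $D_{\mathrm{KL}}(p\|q)\le-\log(1-\gamma)\le\epsilon$. So $q\in\mathcal U$.

If $\Pi$ is $C$-competitive on $\mathcal U$, some $\pi\in\Pi$ satisfies

$$\gamma\operatorname{Regret}(\pi,r)\le\operatorname{Regret}(\pi,q)\le CV(q)\le C\big(\sqrt{V(p)}+\sqrt{\gamma V(r)}\big)^2.$$

On the event above, this gives $\rho(\pi,r)\le C\big(1+O_C(\tau^{-1/2})\big)$. Theorem 4.1(c) then yields

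$$|\Pi|\,m_N=\mathbb E\sum_{\pi\in\Pi}\rho(\pi,r)^{-N}\ge\tfrac12\,C^{-N}\big(1+O_C(\tau^{-1/2})\big)^{-N}.$$

By (13),

$$\log|\Pi|\ge L-O_C(n/\sqrt\tau)-\log(6\sqrt n)=(1-o(1))L.\qquad∎$$
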